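# Optimal Parameter Critics: Sharp Rates in the Number of Rollouts and in the Approximation Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study policy search with a parameter critic, a learned model of the map from policy parameters $\theta\in\mathbb R^p$ to the expected return $J(\theta)$. The convergence theorem of Cerviño, Kumar and Ribeiro for this scheme depends on the error of the critic, which it does not bound. We prove a guarantee that includes learning the critic. Suppose that $J$ is $G$-smooth, that rollouts have variance at most $\sigma^2$, and that one of $M$ candidate critics is uniformly $\varepsilon$-close to $J$. Then $2T$ rollouts give a squared gradient norm of order $G\sigma\sqrt{p\log M/T}+G\varepsilon$, up to terms of order $1/T$. A lower bound matches the leading term up to an absolute constant. For critics supplied from outside, we show that a dead zone in the actor update lowers the error floor to $G\varepsilon\max\{1,\sqrt{p/\log T}\}$. This floor is optimal, including the logarithm.

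## I. Introduction

An agent that tunes its policy from rollouts has only noisy values of its expected return $J$. Call a random parameter $\hat\theta$ *$\delta$-stationary* if $\mathbb E\|\nabla J(\hat\theta)\|^2\le\delta$. When $\nabla J$ is Lipschitz, finite-difference methods reach such a point with $\mathcal O(p^2\delta^{-3})$ rollouts [2]. The most recent bound that we know of has the same order [3]. These methods use each rollout once.

Cerviño, Kumar and Ribeiro [1] proposed to fit a *parameter critic* $F_t\approx J$ to all past rollouts and to take finite differences of the critic. Related models appear in [4], [5]. Let $\mu$ be the perturbation size and let $\bar\varepsilon_T$ be the average of $\sup|F_t-J|$ over $T$ steps. Their main theorem states that

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla J(\theta_t)\|^2\le\mathcal O\Big(\frac1{\sqrt T}+\frac{\bar\varepsilon_T}{\mu}+\mu+\frac{\bar\varepsilon_T^2}{\sqrt T\mu^2}\Big).\tag{1}
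$$

They observe that $\mathcal O(\delta^{-2})$ rollouts would suffice if $\bar\varepsilon_T=\mathcal O(T^{-3/2})$, and caution that noisy samples may not allow this accuracy. Since $\bar\varepsilon_T$ is not controlled, (1) gives no rollout complexity. Moreover, its right side is at least of order $\bar\varepsilon_T^{1/2}$ for every $\mu$.

We improve this theorem in two ways. First, we bound the cost of learning the critic. If one of $M$ candidates approximates $J$ within a small multiple of $\delta/G$, then $\mathcal O(pG^2\sigma^2\delta^{-2}\log M)$ rollouts suffice, up to terms of order $1/\delta$ (Theorem 1). Theorem 3 gives a matching lower bound.

The closest earlier result is due to Dong, Yang and Ma [6], from whom we take the idea of learning gradients online along the actor's path. They need $\tilde{\mathcal O}(\delta^{-4})$ samples, times a complexity measure of the class. Their bound is dimension free and includes a second-order guarantee, but it requires noiseless rewards, a Lipschitz Hessian and an exactly correct model. Local Bayesian optimization allows noise, with rates specific to Gaussian process and kernel models [7], [8]. We allow any class, approximation error, and noise with only a finite variance.

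Second, we keep the setting of (1), with arbitrary critics and two critic evaluations per step, and determine the best possible error floor (Theorems 2 and 4). Known estimates for finite differences with bounded errors give a floor $pG\varepsilon$ [9]. Random directions reduce the factor $p$ to $\sqrt p$, as is known from convex optimization [10], [11]. The existing upper and lower bounds for related problems differ by logarithms. This is the case for second-order stationary points [12], and Loginov et al. [11] leave a gap of $\min\{\sqrt p,\sqrt{\log 4T}\}$ for highly smooth strongly convex functions. For our problem, we show that an algorithm can gain this entire factor.

## II. Policy Search as Black Box Optimization

Consider a Markov decision process with policies $\pi_\theta$, $\theta\in\mathbb R^p$. Let $J(\theta)$ be the expected return of $\pi_\theta$, over a finite horizon or with discount factor $\gamma$. The learner starts at $\theta_1$ and observes only the returns $\hat J(\theta)$ of its rollouts. Norms are Euclidean, $\log$ is the natural logarithm, and $x_+=\max\{x,0\}$.

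**Assumption 1 (Bounded Gap and Gradient).** We have $\sup J-J(\theta_1)\le\Delta$, and $\|\nabla J(\theta)\|\le\beta$ for all $\theta$.

**Assumption 2 (Smoothness).** The gradient $\nabla J$ is $G$-Lipschitz.

**Assumption 3 (Rollouts).** Given the past and the queried point $\theta$, the return $\hat J(\theta)$ has mean $J(\theta)$ and variance at most $\sigma^2$, where $\sigma>0$.

The first two assumptions follow from those of [1].

### A. Zeroth Order Estimates

Throughout, a random direction $u$ is uniform on the unit sphere of $\mathbb R^p$, and $u^{(1)}$ is its first coordinate. For any function $f$, write

$$
D_\mu f(\theta,u)=\frac{f(\theta+\mu u)-f(\theta-\mu u)}{2\mu}.
$$

**Lemma 1** ([13])**.** *Let $J_\mu(\theta)$ be the average of $J$ over the ball of radius $\mu$ around $\theta$. Then $\mathbb E[p\,D_\mu J(\theta,u)\,u]=\nabla J_\mu(\theta)$.*

By Assumption 2, $\|\nabla J_\mu(\theta)-\nabla J(\theta)\|\le G\mu$.

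### B. Infinite Horizons

Suppose that rewards are bounded by $U$ in absolute value. The sampler in [1] adds the rewards up to a geometric time of mean $1/(1-\gamma)$. Its output is unbiased and has second moment at most $2U^2/(1-\gamma)^2$, so Assumption 3 holds. The output is unbounded, which is why we assume only a variance bound.

## III. Variance Reduction with a Learned Critic

The premise of [1] is that some member of the critic class approximates $J$ uniformly. We state it for a finite class and treat networks in Corollary 1.

**Assumption 4 (Approximation).** The learner knows a number $\varepsilon>0$ and a class $\mathcal F$ of $M\ge2$ measurable functions. Some unknown $f^*\in\mathcal F$ satisfies $\sup|f^*-J|\le\varepsilon$.

### A. Weighted Parameter Critic

The candidates need not be differentiable, so we extract slopes by a local uniform fit, similar to the exponential-query method of [12]. Fix a finite $1/2$-net $\mathcal U$ of the unit sphere and put $r=\sqrt{2\varepsilon/G}$. Let $g_f(\theta)$ be the least-norm solution of

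$$
\min_{\|g\|\le\beta}\ \max_{u\in\mathcal U}\big|D_rf(\theta,u)-\langle g,u\rangle\big|.\tag{2}
$$

Computing $g_f$ uses no rollouts. The actor follows a weighted average of these slopes, with weights that retain the evidence of every past rollout.

> **Algorithm 1: Weighted Parameter Critic Learning**
>
> **Require:** $\theta_1$, integers $T,m\ge1$, and $\mu>0$.
>
> Set $V=18\beta^2+2p\sigma^2/\mu^2$, $\lambda=1/(10V)$, and $w_1(f)=1/M$ for all $f\in\mathcal F$.
>
> **For** $t=1,\dots,T$:
>
> 1. Let $\bar g_t=\sum_fw_t(f)g_f\big/\sum_fw_t(f)$.
> 2. For $i=(t-1)m+1,\dots,tm$, set $\theta_{i+1}=\theta_i+\bar g_t(\theta_i)/G$.
> 3. Draw one of these $m$ indices $i$ uniformly and put $x_t=\theta_i$. Draw a direction $u_t$, run two rollouts, and form
> $$\hat g_t=p\,\frac{\hat J(x_t+\mu u_t)-\hat J(x_t-\mu u_t)}{2\mu}\,u_t.$$
> 4. For each $f$, put $d_t(f)=g_f(x_t)-\bar g_t(x_t)$ and
> $$X_t(f)=\lambda\langle d_t(f),\hat g_t-\bar g_t(x_t)\rangle,\qquad\psi_t(f)=\tfrac12\lambda^2V\|d_t(f)\|^2.$$
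> 5. Set $w_{t+1}(f)=w_t(f)\big(1+X_t(f)+\tfrac12X_t(f)^2-\psi_t(f)\big)$.

The last step is a product rule in the style of [14]. The polynomial $1+x+x^2/2$ is Catoni's device for noise of finite variance [15].

**Theorem 1.** *Under Assumptions 1–4, Algorithm 1 with $\mu^2=(\sigma/G)\sqrt{20p\log M/T}$ uses $2T$ rollouts and satisfies*

$$
\frac1{mT}\sum_{i=1}^{mT}\mathbb E\|\nabla J(\theta_i)\|^2\le72\,G\sigma\sqrt{\frac{p\log M}{T}}+320\,G\varepsilon+\frac{1440\,\beta^2\log M}{T}+\frac{2G\Delta}{mT}.
$$

The proof is in Appendix B.

If $\varepsilon\le\delta/(640G)$, a uniformly chosen iterate is therefore $\delta$-stationary after

$$
\mathcal O\Big(\frac{pG^2\sigma^2\log M}{\delta^2}+\frac{\beta^2\log M}{\delta}+\frac{G\Delta}{m\delta}\Big)
$$

rollouts. This improves on $p^2\delta^{-3}$ whenever $\log M\ll p/\delta$, with the other constants fixed. Increasing $m$ costs no rollouts, so the dependence on $\Delta$ can be removed altogether.

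**Corollary 1.** *Consider the sigmoid networks of [1],*

$$
F(\theta,\omega)=c_0+\sum_{i=1}^N\frac{c_i}{1+e^{-2(\langle a_i,\theta\rangle+b_i)}},
$$

*with all $q=(p+2)N+1$ weights in $[-W,W]$. Suppose that Assumptions 1–3 hold and that one such network is uniformly within $\varepsilon=\delta/(1280G)$ of $J$. Then a $\delta$-stationary point can be found with*

$$
\tilde{\mathcal O}\Big(\frac{pqG^2\sigma^2}{\delta^2}+\frac{q\beta^2+G\Delta}{\delta}\Big)
$$

*rollouts, where $\tilde{\mathcal O}$ hides logarithms of the problem parameters.*

This is the $\delta^{-2}$ rate anticipated in [1], up to logarithms, with no hypothesis on the errors made during training. The width needed for accuracy $\varepsilon$ may itself depend on $\delta$.

**Remark 1.** Suppose that all candidates have $G'$-Lipschitz gradients. Taylor's inequality gives $\|\nabla f^*-\nabla J\|\le\varepsilon/r+(G+G')r/2$ for every $r>0$. We may then replace (2) by the projection of $\nabla f$ onto the ball of radius $\beta$. The proof is unchanged, and $320G\varepsilon$ becomes $20(G+G')\varepsilon$.

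### B. Dead Zone Zeroth Order Gradient

We now let the critics be arbitrary, as in (1). A measurable critic $F_t$, a radius $\mu_t>0$ and a tolerance $\varepsilon_t\ge0$ may depend on everything that precedes the fresh direction $u_t$. We measure the local error in excess of the tolerance by

$$
\kappa_t^2=\mathbb E_u\big(|F_t-J|(\theta_t+\mu_tu)-\varepsilon_t\big)_+^2.
$$

Fix $k\in[1,p]$ and let $S_\tau(x)=\operatorname{sign}(x)(|x|-\tau)_+$. The actor update is

$$
\theta_{t+1}=\theta_t+\frac1G\,S_{\tau_t}\big(D_{\mu_t}F_t(\theta_t,u_t)\big)\,u_t,\qquad\tau_t=\frac{\varepsilon_t}{\mu_t}+\frac{G\mu_t}2\sqrt{\frac kp}.\tag{3}
$$

Dead zones are a classical protection against bounded disturbances in adaptive control [16]. Here the dead zone makes the actor wait for a direction that is unusually well aligned with the gradient.

**Theorem 2.** *Under Assumptions 1 and 2, the iterates (3) satisfy*

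$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla J(\theta_t)\|^2\le\frac{488\,pe^{k/2}G\Delta}{T}+\frac1T\sum_{t=1}^T\mathbb E\Big[112\,G^2\mu_t^2+\frac{128\,p\varepsilon_t^2}{k\mu_t^2}+\frac{1220\,pe^{k/2}\kappa_t^2}{\mu_t^2}\Big].\tag{4}
$$

*In particular, suppose that $\varepsilon_t>0$ is a known bound on $\sup|F_t-J|$, and let $\bar\varepsilon_T=T^{-1}\sum_t\mathbb E\varepsilon_t$. For $T\ge3$, the choices $k=\min\{p,\log T\}$ and $\mu_t^2=(\varepsilon_t/G)\sqrt{p/k}$ give*

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla J(\theta_t)\|^2\le\frac{488\,pG\Delta}{\sqrt T}+240\,G\bar\varepsilon_T\max\Big\{1,\sqrt{\frac p{\log T}}\Big\}.\tag{5}
$$

The proof is in Appendix C.

Compared with (1), the floor in (5) is linear in $\bar\varepsilon_T$, and its dimension factor decreases to one as $T$ grows. Taking $k=1$ instead gives $\mathcal O(pG\Delta/T+\sqrt p\,G\bar\varepsilon_T)$, the level that standard random-direction estimates reach. The gain comes from $k>1$.

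**Remark 2.** Bound (4) also covers least-squares critics. Train $F_t$ on the earlier rollouts at $\theta_s+\mu u_s$, $s<t$, by any online method whose expected square-loss regret against $f^*$ is at most $\mathcal R$. Take $k=1$ and $\varepsilon_t=0$. Since rollouts are unbiased, $\sum_t\mathbb E\kappa_t^2\le T\varepsilon^2+\mathcal R$. Optimizing $\mu$ gives $\mathcal O\big(pG\Delta/T+G\sqrt{p(\varepsilon^2+\mathcal R/T)}\big)$. This variant is efficient whenever the regression method is.

## IV. Lower Bounds

### A. How Many Rollouts a Critic Needs

Write $\delta_T=G\sigma\sqrt{p\log M/T}$.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $G,\sigma>0$, $p\ge128$, $M\ge2^p$ and $1\le T\le e^{p/20}$. There is a class $\mathcal F$ of at most $M$ functions, each bounded above, $G$-smooth and $\sqrt{\delta_T}$-Lipschitz, such that every randomized algorithm observing $T$ values with independent $\mathcal N(0,\sigma^2)$ noise has*

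$$
\max_{J\in\mathcal F}\ \mathbb E\|\nabla J(\hat\theta)\|^2\ge c\,\delta_T.
$$

The proof is in Appendix D.

Theorem 1 with large $m$ gives $\mathcal O(\delta_T)$ whenever $G\varepsilon\le\delta_T$ and $\beta^2\le\delta_TT/\log M$. If also $\beta^2\ge\delta_T$, the minimax error in the range of Theorem 3 is therefore $\Theta(\delta_T)$. This statement allows any finite gap $\Delta$. Our instances have gap $\mathcal O(30^{(\log_2M)/p}\delta_T/G)$.

For $M=2^p$, the rate is that of Shamir's hypercube bound [17]. For larger $M$, we force the learner to solve about $(\log_2M)/p$ hypercube problems in order. Revealing hidden directions one at a time is a familiar idea from [18]. Here each direction points to a smaller copy of the problem.

### B. How Much Error an Actor Can Tolerate

**Theorem 4.** *Let $p,T\ge1$ and $G,\varepsilon>0$. Consider any randomized algorithm whose only information about $J$ comes from $2T$ evaluations of a fixed critic $F$. There are a concave, Lipschitz, $G$-smooth $J$ with $\sup J-J(0)\le\varepsilon\sqrt p$ and a critic with $\sup|F-J|\le\varepsilon$ such that*

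$$
\mathbb E\|\nabla J(\hat\theta)\|^2\ge\frac{G\varepsilon}{16}\max\Big\{1,\sqrt{\frac p{2\log(16T)}}\Big\}.
$$

The proof, in Appendix E, is the hiding argument of [12], [19] applied to a simple instance.

If $\Delta\ge\varepsilon\sqrt p$ and $T\ge\max\{3,(p\Delta/\varepsilon)^2\}$, this bound and (5) agree up to an absolute constant. The optimal floor is then $\Theta\big(G\varepsilon\max\{1,\sqrt{p/\log T}\}\big)$. Theorem 1 has a smaller floor because it limits only rollouts and may evaluate its candidates freely.

## V. Future Directions and Conclusion

We bounded the number of rollouts needed to learn and use a parameter critic, and the error floor that an inexact critic imposes on the actor. Both bounds are optimal in the ranges stated in Section IV. The results are theoretical, and they concern modified actor and critic updates, not the exact algorithm of [1].

Algorithm 1 keeps one weight per candidate, so it is not computationally efficient for networks. We do not know whether gradient training attains the same rate. We have also not determined the rollout complexity when $\delta\ll G\varepsilon$, when $M<2^p$, or when $\Delta$ is too small for the instances of Theorem 3.

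## Appendix

### A. Auxiliary Lemmas and Proofs

**Lemma 2.** *Let $\rho$ be odd and $L$-Lipschitz on the unit sphere. For every nondecreasing $\phi:[0,\infty)\to[0,\infty)$,*

$$
\mathbb E\,\phi(|\rho(u)|)\le\mathbb E\,\phi\big(\tfrac\pi2L|u^{(1)}|\big).
$$

*Proof.* If $p=1$, then $|\rho|\le L$ and $|u^{(1)}|=1$. For $p\ge2$ we use Lévy's isoperimetric inequality [20]: if a closed set has measure at least $1/2$, then the points at geodesic distance more than $s$ from it have measure at most $\mathbb P(\arcsin u^{(1)}>s)$.

By oddness, this applies to both $\{\rho\le0\}$ and $\{\rho\ge0\}$. Hence, for all $s\ge0$,

$$
\mathbb P(|\rho(u)|>Ls)\le\mathbb P(\arcsin|u^{(1)}|>s)\le\mathbb P(\tfrac\pi2|u^{(1)}|>s).\qquad\blacksquare
$$

**Lemma 3.** *For all $\theta$, we have $\|g_{f^*}(\theta)-\nabla J(\theta)\|\le\zeta:=4\sqrt{2G\varepsilon}$.*

*Proof.* For each unit vector $u$, smoothness and Assumption 4 give

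$$
|D_rf^*(\theta,u)-\langle\nabla J(\theta),u\rangle|\le\varepsilon/r+Gr/2=\sqrt{2G\varepsilon}.
$$

Since $\nabla J(\theta)$ is feasible in (2), it follows that $|\langle g_{f^*}(\theta)-\nabla J(\theta),u\rangle|\le2\sqrt{2G\varepsilon}$ for all $u\in\mathcal U$. Finally, every vector $w$ satisfies $\|w\|\le2\max_{u\in\mathcal U}|\langle w,u\rangle|$. ∎

**Lemma 4.** *In Algorithm 1, let $\mathbb E_t$ condition on the history up to and including $x_t$. Then $\mathbb E_t\hat g_t=\nabla J_\mu(x_t)$. For all vectors $d,g$ determined by this history with $\|g\|\le\beta$,*

$$
\mathbb E_t\langle d,\hat g_t-g\rangle^2\le V\|d\|^2.
$$

*Proof.* Given also $u_t$, the difference quotient in $\hat g_t$ has mean $D_\mu J(x_t,u_t)$ and variance at most $\sigma^2/\mu^2$. Lemma 1 gives the first claim.

The function $D_\mu J(x_t,\cdot)$ is odd and $\beta$-Lipschitz. By the Cauchy–Schwarz inequality, Lemma 2 and $\mathbb E(u^{(1)})^4=3/(p(p+2))$,

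$$
\mathbb E_u\big[D_\mu J(x_t,u)^2\langle d,u\rangle^2\big]\le(\pi\beta/2)^2\|d\|^2\,\mathbb E(u^{(1)})^4\le8\beta^2\|d\|^2/p^2.
$$

Since $\mathbb E_u\langle d,u\rangle^2=\|d\|^2/p$, we get $\mathbb E_t\langle d,\hat g_t\rangle^2\le(8\beta^2+p\sigma^2/\mu^2)\|d\|^2$. Now use $\langle d,\hat g_t-g\rangle^2\le2\langle d,\hat g_t\rangle^2+2\beta^2\|d\|^2$. ∎

**Lemma 5.** *Let $1\le k\le p$, $z=\frac14\sqrt{k/p}$ and $h=\mathbb E(|u^{(1)}|-z)_+^2$. Then $h\ge e^{-k/2}/(61p)$.*

*Proof.* Write $u=Z/\|Z\|$ with $Z$ standard Gaussian. The event $|Z_1|\ge\sqrt k$ has probability at least $e^{-k/2}/\sqrt{2\pi k}$, by the Mills ratio bound. The independent event $\sum_{i\ge2}Z_i^2\le3p$ has probability at least $2/3$, by Markov's inequality. On their intersection, $|u^{(1)}|\ge\sqrt{k/(k+3p)}\ge2z$. Therefore

$$
h\ge\frac k{16p}\cdot\frac23\cdot\frac{e^{-k/2}}{\sqrt{2\pi k}}\ge\frac{e^{-k/2}}{61p}.\qquad\blacksquare
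$$

For a scalar or vector $x$, let $b(x)=\sqrt{1+\|x\|^2}$. This function is convex, 1-Lipschitz and 1-smooth. The next lemma moves its minimum to a distant point $Rv$, changing its values only near the origin and in a cone around $v$.

**Lemma 6.** *There is an absolute constant $C_1\ge1$ such that, for each unit vector $v$ and each $R\ge30$, there is a function $\Psi_{v,R}$ on $\mathbb R^p$ with the following properties.*

1. *It is 5-Lipschitz and $C_1$-smooth.*
2. *It equals $b(x)$ if $\|x\|\ge5R$, and also if $\|x\|\ge13$ and $\langle x,v\rangle\le\|x\|/2$.*
3. *It equals $b(x-Rv)-R-4$ if $\|x-Rv\|\le R/4$.*
4. *Its gradient has norm at least $1/8$ if $\|x-Rv\|\ge1$.*
5. *If $\|x\|\le13$, then $|\Psi_{v,R}(x)-\Psi_{v',R}(x)|\le54|\langle x,v-v'\rangle|$ for every unit vector $v'$.*

*Proof.* Let $\varphi(s)=|s|$ for $|s|\ge1$, and $\varphi(s)=(1+s^2)/2$ otherwise. Define a smooth maximum and minimum by

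$$
A\sqcup B=\tfrac12\big(A+B+\varphi(A-B)\big),\qquad A\sqcap B=\tfrac12\big(A+B-\varphi(A-B)\big).
$$

Each has nonnegative Lipschitz partial derivatives that sum to one. When $|A-B|\ge1$, they agree with the maximum and the minimum in value and gradient. Also, $0\le A\sqcup B-\max\{A,B\}\le1/4$.

Write $a=\langle x,v\rangle$, $y=x-av$ and $z=Rv$. Put

$$
Q(x)=2b(a-R)+4b(y)-2R-11,\qquad P(x)=b(x-z)-R-4,
$$

and define $\Psi=\Psi_{v,R}=b\sqcap(Q\sqcup P)$. Since $b$ is 1-Lipschitz, $P\le b-4$ everywhere.

*Property 1.* The functions $b,Q,P$ have gradients of norm at most 5 and Hessians of norm at most 4. The claim follows from the chain rule.

*Property 2.* It suffices to show $Q(x)\ge\|x\|+2$, because then $Q\sqcup P\ge b+1$. If $\|x\|\ge5R$, then

$$
Q(x)\ge2\|x-z\|-2R-11\ge2\|x\|-4R-11\ge\|x\|+2.
$$

If $a\le\|x\|/2$, then $Q(x)\ge-2a+4\|y\|-11\ge2\|x\|-11$. The last step is immediate for $a\le0$, and follows from $\|y\|\ge\sqrt3\|x\|/2$ for $a>0$. This suffices when $\|x\|\ge13$.

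*Property 3.* We have $Q(x)\le5\|x-z\|-2R-5$. On the stated ball, this gives $P-Q\ge R+1-4\|x-z\|\ge1$. Since $P\le b-4$, we get $\Psi=P$ there.

*Property 4.* Suppose first that $Q\sqcup P\le b-1$ at $x$. Then $\nabla\Psi$ is a convex combination of

$$
\nabla Q=\frac{2(a-R)v}{b(a-R)}+\frac{4y}{b(y)}\qquad\text{and}\qquad\nabla P=\frac{x-z}{b(x-z)}.
$$

Both have inner product at least $\|x-z\|^2/b(x-z)$ with $x-z$. Hence $\|\nabla\Psi\|\ge1/\sqrt2$.

Otherwise $\max\{Q,P\}>b-5/4$. As $P\le b-4$, this forces $Q>P+1$, and so $Q=Q\sqcup P>b-1\ge0$. Consequently $\nabla\Psi=(1-\nu)\nabla b+\nu\nabla Q$ for some $\nu\in[0,1]$.

On the tube $\{\|y\|\le1,\ -1\le a\le R+1\}$ we have $Q\le4+4\sqrt2-11<0$. Thus $x$ lies outside the tube, and in particular $\|x\|>1$. Three cases remain.

- If $\nu\le0.1$, then $\|\nabla\Psi\|\ge0.9/\sqrt2-0.5>1/8$.
- If $\nu>0.1$ and $\|y\|>1$, the component of $\nabla\Psi$ along $y/\|y\|$ is at least $4\nu/\sqrt2>1/8$.
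- If $\nu>0.1$ and $a\notin[-1,R+1]$, then $a$ and $a-R$ have the same sign and $|a-R|>1$. The component along $v$ has magnitude at least $\sqrt2\,\nu>1/8$.

*Property 5.* Fix $\|x\|\le13$ and regard $Q$ and $P$ as functions of $a\in[-\|x\|,\|x\|]$. From $b(y)=\sqrt{1+\|x\|^2-a^2}$ we get $|\partial_aQ|\le2+4\cdot13=54$. From $b(x-z)=\sqrt{1+\|x\|^2+R^2-2Ra}$ we get $|\partial_aP|\le R/(R-13)\le2$. Since $b(x)$ does not depend on $a$, it follows that $|\partial_a\Psi|\le54$. ∎

### B. Proofs of Theorem 1 and Corollary 1

Let $\mathbb E_t$ be as in Lemma 4. If the weights $w_t$ are positive, then $\|\bar g_t\|\le\beta$ and $\|d_t(f)\|\le2\beta$. Hence $\psi_t(f)\le\beta^2/(50V)\le1/4$. Since $1+x+x^2/2\ge1/2$ for all $x$, the weights stay positive by induction.

The definition of $\bar g_t$ gives $\sum_fw_t(f)X_t(f)=0$, and Lemma 4 gives $\frac12\mathbb E_tX_t(f)^2\le\psi_t(f)$. The total weight is therefore a supermartingale that starts at one. By Jensen's inequality,

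$$
\mathbb E\log\frac{w_{T+1}(f^*)}{w_1(f^*)}\le\log M.\tag{6}
$$

We next bound the growth of $w_t(f^*)$ from below. The identity $(1+x+x^2/2)(1-x+x^2/2)=1+x^4/4$ implies

$$
\log(1+x+x^2/2)\ge-\log(1-x+x^2/2)\ge x-x^2/2.
$$

For $0\le\psi\le1/4$, we also have $1+x+x^2/2-\psi\ge(1+x+x^2/2)(1-2\psi)$ and $\log(1-2\psi)\ge-4\psi$.

Write $d_t=d_t(f^*)$ and $\chi=\zeta+G\mu$. Lemma 3 gives $\|\nabla J_\mu(x_t)-g_{f^*}(x_t)\|\le\chi$. Combining these facts with Lemma 4 and $5\psi_t(f^*)=\lambda\|d_t\|^2/4$, we obtain

$$
\begin{aligned}
\mathbb E_t\log\frac{w_{t+1}(f^*)}{w_t(f^*)}
&\ge\lambda\langle d_t,\nabla J_\mu(x_t)-\bar g_t(x_t)\rangle-5\psi_t(f^*)\\
&\ge\lambda\big(\|d_t\|^2-\chi\|d_t\|\big)-\frac\lambda4\|d_t\|^2\\
&\ge\frac\lambda4\|d_t\|^2-\frac\lambda2\chi^2.
\end{aligned}
$$

Summing over $t$ and using (6) yields

$$
\frac1T\sum_{t=1}^T\mathbb E\|d_t\|^2\le\frac{40V\log M}T+2\chi^2.\tag{7}
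$$

For an actor step $i$ in round $t$, smoothness gives

$$
2G\big(J(\theta_{i+1})-J(\theta_i)\big)\ge\|\nabla J(\theta_i)\|^2-\|\bar g_t(\theta_i)-\nabla J(\theta_i)\|^2.
$$

Sum over $i$ and recall that $x_t$ is uniform among the iterates of round $t$. Since $\|\bar g_t(x_t)-\nabla J(x_t)\|^2\le2\|d_t\|^2+2\zeta^2$, inequality (7) gives

$$
\begin{aligned}
\frac1{mT}\sum_{i=1}^{mT}\mathbb E\|\nabla J(\theta_i)\|^2
&\le\frac{2G\Delta}{mT}+\frac{80V\log M}T+4\chi^2+2\zeta^2\\
&\le\frac{2G\Delta}{mT}+\frac{1440\beta^2\log M}T+\frac{160p\sigma^2\log M}{\mu^2T}+8G^2\mu^2+10\zeta^2.
\end{aligned}
$$

With the stated $\mu$, the two terms containing $\mu$ sum to $16\sqrt{20}\,G\sigma\sqrt{p\log M/T}$. Since $16\sqrt{20}<72$ and $10\zeta^2=320G\varepsilon$, Theorem 1 follows. ∎

For Corollary 1, run Algorithm 1 with $m=1$ and tolerance $2\varepsilon$. The proof above uses Assumption 4 only within distance $r$ of the iterates, and each actor step has length at most $\beta/G$. Approximation is thus needed only on the ball of radius $\varrho=\|\theta_1\|+T\beta/G+2\sqrt{\varepsilon/G}$ around the origin. On that ball,

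$$
|F(\theta,\omega)-F(\theta,\omega')|\le\Lambda\|\omega-\omega'\|_\infty,\qquad\Lambda=1+N+NW(1+\sqrt p\,\varrho).
$$

A grid of weights with covering radius $\varepsilon/\Lambda$ therefore contains a $2\varepsilon$-accurate network. It can be chosen with $\log M\le q\log(2+W\Lambda/\varepsilon)$. The approximation term in Theorem 1 equals $\delta/2$, and the other terms sum to at most $\delta/2$ for $T$ of the stated order. ∎

### C. Proof of Theorem 2

Fix a step and drop the index $t$. Put

$$
g=\nabla J(\theta),\quad a=\langle g,u\rangle,\quad D=D_\mu F(\theta,u),\quad s=S_\tau(D),\quad\ell=(|D-a|-\tau)_+.
$$

Since $sD=s^2+\tau|s|$, we have $sa\ge s^2-|s|\ell$. By smoothness,

$$
G\big(J(\theta_{t+1})-J(\theta_t)\big)\ge sa-s^2/2\ge s^2/4-\ell^2.
$$

Also $|a|\le|s|+\ell+2\tau$, so $(|a|-2\tau)_+^2\le2s^2+2\ell^2$. Combining these bounds and summing gives, on every sample path,

$$
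\sum_{t=1}^T(|a_t|-2\tau_t)_+^2\le8G\Delta+10\sum_{t=1}^T\ell_t^2.\tag{8}
$$

Take $z$ and $h$ from Lemma 5, so that $\tau=2G\mu z+\varepsilon/\mu$. We bound the conditional expectation of each side of (8).

For the right side, write $D-a=\rho(u)+\xi(u)$, where $\rho(u)=D_\mu J(\theta,u)-\langle g,u\rangle$ and $\xi(u)=D_\mu(F-J)(\theta,u)$. The function $\rho$ is odd. Its gradient

$$
\tfrac12\big(\nabla J(\theta+\mu u)+\nabla J(\theta-\mu u)\big)-\nabla J(\theta)
$$

has norm at most $G\mu$ on the unit ball. Lemma 2 and $\pi/2\le2$ give $\mathbb E_u(|\rho|-2G\mu z)_+^2\le4G^2\mu^2h$. Convexity and the symmetry of $u$ give $\mathbb E_u(|\xi|-\varepsilon/\mu)_+^2\le\kappa^2/\mu^2$. Since $\ell$ is at most the sum of these two positive parts,

$$
\mathbb E_u\ell^2\le8G^2\mu^2h+2\kappa^2/\mu^2.\tag{9}
$$

For the left side, if $z\|g\|\ge2\tau$, then rotation invariance gives $\mathbb E_u(|a|-2\tau)_+^2\ge h\|g\|^2$. Otherwise $\|g\|^2\le4\tau^2/z^2$. In both cases,

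$$
\|g\|^2\le\frac1h\,\mathbb E_u(|a|-2\tau)_+^2+32G^2\mu^2+\frac{128p\varepsilon^2}{k\mu^2}.\tag{10}
$$

Sum (10) over $t$, take expectations, and apply (8), (9) and $1/h\le61pe^{k/2}$. This proves (4).

Under the additional hypotheses, $\kappa_t=0$ and $e^{k/2}\le\sqrt T$. The bracket in (4) then equals $240G\varepsilon_t\sqrt{p/k}$, which gives (5). ∎

### D. Proof of Theorem 3

**Construction.** Let $K=\lfloor(\log_2M)/p\rfloor\ge1$. Draw $v_1,\dots,v_K$ independently and uniformly from $\{\pm p^{-1/2}\}^p$. There are $2^{Kp}\le M$ outcomes. Put $R_j=30^{K+1-j}$, $z_1=0$ and $z_{j+1}=z_j+R_jv_j$. Define

$$
h_j(x)=(\Psi_{v_j,R_j}-b)(x-z_j),\qquad\Phi_j=b+h_1+\dots+h_j,\qquad\Phi=\Phi_K.
$$

Let $B_0=\mathbb R^p$, and let $B_j$ be the open ball with center $z_{j+1}$ and radius $R_j/4$. The closed ball with center $z_j$ and radius $5R_j$ contains both $B_j$ and the support of $h_j$. It is itself contained in $B_{j-1}$.

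By induction and Property 3, $\Phi_j$ equals $\Psi_{v_j,R_j}(\cdot-z_j)$ plus a constant on $B_{j-1}$, and it equals $b(\cdot-z_{j+1})$ plus a constant on $B_j$. Near every point outside $B_{j-1}$, it equals $\Phi_{j-1}$. Properties 1 and 4 then show, again by induction, that $\Phi$ is 5-Lipschitz and $C_1$-smooth, with

$$
\|\nabla\Phi(x)\|\ge1/8\qquad\text{whenever }\|x-z_{K+1}\|\ge1.\tag{11}
$$

The function $\Phi$ is bounded below, because it equals $b$ outside a ball.

Define the cone $\mathcal C_j=\{x:\langle x-z_j,v_j\rangle>\|x-z_j\|/2\}$. Points of $B_j$ satisfy $\langle x-z_j,v_j\rangle\ge3R_j/4$ and $\|x-z_j\|\le5R_j/4$, so $B_j\subset\mathcal C_j$. All $h_i$ with $i>j$ are supported in $B_j$. By Property 2, for $x\notin\mathcal C_j$,

$$
\Phi(x)=\tilde\Phi_j(x):=\Phi_{j-1}(x)+\mathbf 1\{\|x-z_j\|\le13\}\,h_j(x).\tag{12}
$$

The right side depends only on $v_1,\dots,v_j$.

**Stages.** Suppose that the algorithm observes $\Phi$ with independent $\mathcal N(0,s^2)$ noise. Set

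$$
s=\frac{16000}{p}\sqrt{\frac TK},\qquad n=\Big\lfloor\frac{2T}K\Big\rfloor.
$$

Condition on the algorithm's internal randomness, and treat its output as a final, unanswered query. Divide the run into stages. Stage $j$ ends when a query falls in $\mathcal C_j$, before that query is answered. If $j<K$, the same query opens stage $j+1$. Call a stage *short* if it ends after at most $n$ answers within that stage. We claim that each stage is short with probability at most $1/4$.

Condition on stage $j$ being reached, on $v_1,\dots,v_{j-1}$, and on the earlier answers. By (12), these are determined by $v_1,\dots,v_{j-1}$ and the earlier noise. Hence $v=v_j$ is still uniform.

Consider an auxiliary run in which the next $n$ queries are answered with $\tilde\Phi_j$ plus noise. If the algorithm stops earlier, repeat its output as the remaining queries. Let $Y$ be the vector of answers, with law $\mathbb P_v$ given $v$. The queries $x_1,\dots,x_{n+1}$ are functions of $Y$. By (12), the two runs agree until a query enters $\mathcal C_j$. It therefore suffices to bound the probability of the event $E$ that some $x_l$ lies in $\mathcal C_j$ in the auxiliary run.

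**Information in one stage.** Let $v^{\oplus i}$ be $v$ with coordinate $i$ negated, and let $\tilde\Phi_j^{\oplus i}$ be the corresponding function. Property 5 gives, for every $x$,

$$
\sum_{i=1}^p\big(\tilde\Phi_j(x)-\tilde\Phi_j^{\oplus i}(x)\big)^2\le\frac{4\cdot54^2\cdot13^2}{p}\le\frac{2\cdot10^6}p.
$$

Write $v^{(-i)}$ for the coordinates of $v$ other than $v^{(i)}$. The mutual information satisfies

$$
I(v;Y)\le\sum_{i=1}^pI\big(v^{(i)};Y\mid v^{(-i)}\big)\le\sum_{i=1}^p\mathbb E\,\mathrm{KL}(\mathbb P_v\,\|\,\mathbb P_{v^{\oplus i}})\le\frac{10^6n}{ps^2}\le\frac p{128}.
$$

The first inequality uses the independence of the coordinates, and the second uses the convexity of relative entropy. The third is the chain rule for Gaussian observations.

If $v$ and $Y$ were independent, Hoeffding's inequality would bound the probability of $E$ by $(n+1)e^{-p/8}$. This is at most $e^{-p/16}$, because $n+1\le3e^{p/20}$ and $p\ge128$. Data processing applied to the indicator of $E$ now gives

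$$
I(v;Y)\ge\frac p{16}\,\mathbb P(E)-\log2.
$$

Since $\log2\le p/128$, we conclude that $\mathbb P(E)\le1/4$, as claimed.

**Conclusion.** If the output $\hat x$ is within distance one of $z_{K+1}$, it belongs to every $B_j$, and hence to every $\mathcal C_j$. All $K$ stages then end. They contain at most $T$ answers in total, so at least $K/2$ of them are short. The expected number of short stages is at most $K/4$, so this happens with probability at most $1/2$. By (11), $\mathbb E\|\nabla\Phi(\hat x)\|^2\ge1/128$.

Finally, let $\mathcal F$ consist of the functions

$$
J(\theta)=-\frac\sigma s\,\Phi(\theta/r),\qquad r^2=\frac{C_1\sigma}{Gs}.
$$

They are $G$-smooth and bounded above. Observing $J$ with noise level $\sigma$ is equivalent to observing $\Phi$ with noise level $s$. Moreover,

$$
\|\nabla J(\theta)\|^2=\frac{G\sigma}{16000\,C_1}\sqrt{\frac{p\cdot Kp}T}\ \|\nabla\Phi(\theta/r)\|^2.
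$$

Since $\frac12\log_2M\le Kp\le\log_2M$, the bound $\|\nabla\Phi\|\le5$ gives $\|\nabla J\|^2\le\delta_T$. The bound $\mathbb E\|\nabla\Phi(\hat x)\|^2\ge1/128$ gives an error of at least $c\,\delta_T$ on average over $v_1,\dots,v_K$, and hence for some $J\in\mathcal F$. ∎

### E. Proof of Theorem 4

Put $\alpha=\min\{1,\sqrt{2\log(16T)/p}\}$ and $r^2=\varepsilon/(2\alpha G)$, and write $x=\theta/r$. For $v$ uniform on $\{\pm p^{-1/2}\}^p$, define

$$
J_v(\theta)=-Gr^2\,b(x-v),\qquad J_0(\theta)=-Gr^2\sqrt{2+\|x\|^2}.
$$

Each $J_v$ is concave, Lipschitz and $G$-smooth. Its gap at the origin is $(\sqrt2-1)Gr^2\le\varepsilon\sqrt p$. Let $F_v(\theta)$ be the point of $[J_v(\theta)-\varepsilon,J_v(\theta)+\varepsilon]$ nearest to $J_0(\theta)$.

Since $b(x-v)^2=2+\|x\|^2-2\langle x,v\rangle$, we have

$$
|J_v(\theta)-J_0(\theta)|\le\frac{2Gr^2|\langle x,v\rangle|}{\sqrt{2+\|x\|^2}}.
$$

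Thus $F_v(\theta)=J_0(\theta)$ whenever $|\langle x,v\rangle|\le\alpha\|x\|$.

Fix the algorithm's randomness and run it on $J_0$. Its queries and its output $\hat\theta=r\hat x$ do not depend on $v$. If $\alpha=1$, every query satisfies $|\langle x,v\rangle|\le\alpha\|x\|$. Otherwise, Hoeffding's inequality shows that some query violates this condition with probability at most $4Te^{-p\alpha^2/2}=1/4$. So the run on $F_v$ has the same output with probability at least $3/4$.

Because $\|\hat x-v\|+\|\hat x+v\|\ge2$, symmetry gives $\mathbb P(\|\hat x-v\|\ge1)\ge1/2$. Both events occur together with probability at least $1/4$, and then the output on $F_v$ satisfies $\|\nabla J_v(\hat\theta)\|^2\ge G^2r^2/2$. Averaging over the algorithm's randomness and over $v$, the error is at least $G^2r^2/8=G\varepsilon/(16\alpha)$. Some $v$ attains this bound. ∎
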